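# Shortening the Convergence Proof of Decentralized Policy Evaluation for Cooperative Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized policy evaluation with nonlinear function approximation leads to a nonconvex-strongly-concave minimax problem over a network. Zhang, Liu, Liu, Zhu and Lu (NeurIPS 2021) gave $\mathcal O(1/T)$ bounds for three algorithms for this problem: GT-GDA, GT-SRVR and GT-SRVRI. We prove all three bounds, with constants at least as good, by one short argument that uses no potential function. We measure whole trajectories in a mean-square norm, and the network and sampling errors then reduce to a single scalar inequality. We also show that the printed theorems omit a stability condition, without which the algorithms can diverge. Our version of this condition is weaker than the one used in the original proof. It holds automatically when the mixing matrix has no eigenvalue below $-14/15$.

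## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), agents with private rewards must estimate the value of a common policy while talking only to their neighbors. Zhang et al. [1] wrote this task as a minimax problem and solved it by combining gradient descent ascent, gradient tracking and recursive variance reduction. Their main result is an $\mathcal O(1/T)$ rate. For $m$ agents with $n$ samples each, it yields $\mathcal O(\epsilon^{-2})$ communication rounds and $\mathcal O(m\sqrt n\,\epsilon^{-2})$ gradient evaluations.

The analysis is difficult because the consensus, tracking, sampling and dual errors all drive one another. The proof in [1] balances them in a weighted potential function and takes about ninety numbered displays. Our contributions are the following.

- We give a proof consisting of three short lemmas and a descent step. It treats the three algorithms together. Its only imported result is a textbook characterization of smooth convex functions.
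- We recover the explicit bounds of [1], with its metric and its step-size constants. The coefficient of the initial dual error improves by a factor of four.
- We identify a condition that is used in the proofs of [1] but is missing from its statements. A two-agent example shows that some such condition is necessary.

Section 2 gives the setting and the earlier work. Section 3 states the algorithms and results, Section 4 gives the example, and Section 5 concludes. The convergence proofs are in the supplementary material that follows the references.

## 2 Problem formulation and related work

### 2.1 Problem formulation

Fenchel duality turns the minimization of the empirical mean-squared projected Bellman error into

$$\min_\theta\max_\omega F(\theta,\omega),\qquad F=\frac1m\sum_{i=1}^mF_i,\qquad F_i=\frac1n\sum_{j=1}^nf_{ij},$$

where $f_{ij}$ depends on transition $j$ and on the reward of agent $i$ [1, Section 2.1]. Both variables are unconstrained, and the particular form of $f_{ij}$ plays no role below. Put $J(\theta)=\max_\omega F(\theta,\omega)$, and let $\omega^*(\theta)$ be the maximizer.

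The agents communicate through a symmetric, doubly stochastic matrix $M$ with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_m>-1$. Set

$$\lambda=\max\{|\lambda_2|,|\lambda_m|\},\qquad \delta=1-\lambda,\qquad \nu=1+\lambda_m\ge\delta .$$

We write $|\cdot|$ for the Euclidean norm. For a family $x=(x_1,\dots,x_m)$ with one vector per agent, let

$$\bar x=\frac1m\sum_ix_i,\qquad \tilde x=(x_i-\bar x)_i,\qquad |x|^2=\frac1m\sum_i|x_i|^2 .$$

Then $|x|^2=|\bar x|^2+|\tilde x|^2$ and $|M\tilde x|\le(1-\delta)|\tilde x|$.

### 2.2 Related work on convergence proofs

**1) Decentralized minimax optimization:** After [1], Gao [2] analyzed a method that avoids periodic full gradients, using a potential with ten terms. Chen, Ye and Luo [3] simplified the dual part of the analysis by replacing the distance to $\omega^*$ with a function-value gap. Theirs is the simplest earlier argument we know. It also gives a linear speed-up and allows dual constraints, but it concerns a different algorithm, with several mixing rounds per iteration and $M\succeq0$. Zhang, Mancino-Ball, Aybat and Xu [4] treat a single-round method with a different tracker. As in [3, 4], we stack the primal and dual variables.

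**2) Gain arguments for gradient tracking:** For minimization, bounding errors in a norm over time goes back to Xu et al. [5] and to the small-gain proof of Nedić, Olshevsky and Shi [6]. Xin, Khan and Kar [7] bound the accumulated errors of a variance-reduced method through a linear system. Tian, Chai and Xu [8] study the feedback between iterate increments and gradient increments for strongly convex objectives. The role of the product $\delta\nu$ was found by Koloskova, Lin and Stich [9]; see also the convolution estimates in [10]. We borrow this point of view.

**3) Single-machine ingredients:** Viewing descent ascent as inexact descent on $J$, with a contracting dual error, follows Lin, Jin and Jordan [11]. The recursive estimator and its martingale bound come from SARAH [12] and SPIDER [13]. The separate treatment of refresh steps in our Lemma 2 is as in [1, 7]. We prove the forms of these facts that we need.

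### 2.3 Source of the simplification

A potential function needs a weight for each error and a sign check for each resulting coefficient. We sum over time first and then use the triangle inequality. The consensus error and the sampling error are both bounded by the norm of the sequence of steps. That norm is at most $3/5$ of itself plus terms that the descent step can absorb or that already appear in the final bound. The same elementary inequality handles the consensus, tracking and dual recursions. Table 1 compares the arguments.

Table 1: Structure of the convergence proofs.

| Proof | Algorithm | Terms in the potential | How the errors are combined |
|---|---|---|---|
| [1] | GT-GDA, GT-SRVR(I) | 6 | Six sign conditions, checked twice |
| [2] | DSGDA | 10 | A recursion for each term |
| [3] | DREAM (multi-round) | 6 | Four coupled recursions |
| **This paper** | GT-GDA, GT-SRVR(I) | No potential | One scalar inequality, (8) |

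## 3 Gradient-tracking algorithms and their convergence

**1) The Algorithms:** Agent $i$ holds an iterate $z_{i,t}=(\theta_{i,t},\omega_{i,t})$, a gradient estimate $g_{i,t}$ and a tracker $y_{i,t}=(p_{i,t},d_{i,t})$. For step-sizes $\gamma,\eta>0$, let $D(p,d)=(\gamma p,-\eta d)$, applied at each agent. The algorithms of [1] start from $z_{i,0}=(\theta^0,\omega^0)$ and $y_0=g_0$, and iterate

$$z_t=Mz_{t-1}-Dy_{t-1},\qquad y_t=My_{t-1}+g_t-g_{t-1}.\tag{1}$$

Fix an epoch length $1\le q\le n$, and call $t$ a *refresh time* if $q$ divides $t$. At all other times,

$$g_{i,t}=g_{i,t-1}+\frac1q\sum_{j\in\mathcal S_{i,t}}\big(\nabla f_{ij}(z_{i,t})-\nabla f_{ij}(z_{i,t-1})\big),\tag{2}$$

where $\mathcal S_{i,t}$ is a fresh uniform sample of $q$ indices, drawn with or without replacement. The algorithms differ at refresh times.

- **GT-SRVR** sets $g_{i,t}=\nabla F_i(z_{i,t})$.
- **GT-GDA** is GT-SRVR with $q=1$, so it never uses (2).
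- **GT-SRVRI**, at its $k$-th refresh ($k\ge1$), averages $\nabla f_{ij}(z_{i,t})$ over $\lceil\min\{k^\alpha q,\,c_\epsilon\epsilon^{-2},\,n\}\rceil$ indices drawn uniformly without replacement. Here $\alpha,c_\epsilon,\epsilon>0$.

**2) Theoretical Results:** We use the following assumptions from [1]. Its two further boundedness assumptions are not needed.

**Assumption 1.** *We have $J^*=\inf J>-\infty$. Each $\nabla F_i$ is $L$-Lipschitz in $(\theta,\omega)$, and each $F_i(\theta,\cdot)$ is $\mu$-strongly concave.*

**Assumption 2** (GT-SRVR and GT-SRVRI only). *Each $\nabla f_{ij}$ is $L$-Lipschitz.*

**Assumption 3** (GT-SRVRI only). *For all $i$ and $z$, $\frac1n\sum_j|\nabla f_{ij}(z)-\nabla F_i(z)|^2\le\sigma^2$.*

Let $K=L/\mu\ge1$, $\kappa=\gamma/\eta$ and $b_t=\bar\omega_t-\omega^*(\bar\theta_t)$. The convergence metric of [1] is

$$\mathfrak M_t=|\nabla J(\bar\theta_t)|^2+2|b_t|^2+|\tilde z_t|^2 .$$

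Let $G_t=(\nabla F_i(z_{i,t}))_i$, and let $\tau(t)=q\lfloor t/q\rfloor$ be the latest refresh time. The error made at that refresh is $\beta_t=g_{\tau(t)}-G_{\tau(t)}$. Our bound involves

$$B=\frac{L^2|b_0|^2}{\eta\mu},\qquad H=\mathbb E\big[\gamma|\tilde p_0|^2+\eta|\tilde d_0|^2\big],\qquad N=\Big(\sum_{t=0}^T\mathbb E|\beta_t|^2\Big)^{1/2}.$$

For GT-GDA and GT-SRVR, $N=0$.

**Theorem 1** (Unified Convergence Bound). *Under the assumptions above, suppose that*

$$\kappa\le\frac1{13K^2},\qquad \eta L\le\frac{\delta}{78K},\qquad \eta L\le\frac{\delta^{3/2}}{10},\tag{3}$$

*and that the following stability condition holds:*

$$\eta L\le\frac{\delta\nu}{\sqrt{24}}.\tag{4}$$

*Then each of the three algorithms satisfies, for every $T\ge0$,*

$$\sum_{t=0}^T\mathbb E\big[|\nabla J(\bar\theta_t)|^2+2L^2|b_t|^2+L^2|\tilde z_t|^2\big]\le\frac2\gamma\big(J(\theta^0)-J^*+H\big)+4B+240K^2N^2.\tag{5}$$

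To put this in the form of [1], we recall its constants. With $C_0=(1+1/\kappa)/\delta+\frac12+18K^2$, they are

$$k_1=k_8=\tfrac{13}2K^2(L+KL+\delta),\qquad k_2=k_5=\frac{13K^2}{\frac12+\delta^{-2}},\qquad k_3=\frac{\delta}{6\mu(1+1/\kappa)},\qquad k_6=\frac1{8\mu C_0},$$

$$k_4=\frac{26\delta L^2}{\mu^2+144L^4+4L^2\mu^2+48L^2\mu^2(1+1/\kappa)/\delta},\qquad k_7=\frac{26\delta L^2}{\mu^2+144L^4+4L^2\mu^2+64C_0L^2\mu^2}.$$

The expected initial value of the potential in [1] is $P_0=J(\theta^0)+8\gamma B+H$.

**Theorem 2** (The Bounds of Theorems 1, 3 and 4 in [1]). *Under the assumptions above, let $\kappa\le1/(13K^2)$. Let $\eta\le\min\{k_1,\dots,k_4\}$ or $\eta\le\min\{k_5,\dots,k_8\}$. Suppose that (4) holds, which is automatic in each of the cases*

$$\text{(i) }\lambda_m\ge-\tfrac{14}{15},\qquad\text{(ii) }L\ge\tfrac1{\sqrt{24}},\qquad\text{(iii) }\eta\le\delta^2 .$$

*Then GT-GDA and GT-SRVR satisfy*

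$$\frac1{T+1}\sum_{t=0}^T\mathbb E[\mathfrak M_t]\le\frac{2(P_0-J^*)}{\min\{1,L^2\}(T+1)\gamma}.\tag{6}$$

*GT-SRVRI satisfies (6) with the additional term*

$$\frac{240K^2}{\min\{1,L^2\}}\Big(\frac{\sigma^2\epsilon^2}{c_\epsilon}+\frac{\sigma^2C(n,q,\alpha)}{T+1}\Big),\qquad C(n,q,\alpha)=1+\int_1^{(n/q)^{1/\alpha}}x^{-\alpha}\,dx .$$

**Remark 1.** Condition (4) is the only hypothesis not printed in the theorems of [1], and Section 4 shows that they are false without an additional hypothesis. The original proofs require $\eta\le(\frac12+\delta^{-2})^{-1}$ in their displays (57) and (93). This requirement is lost when the conditions are merged into (59) and (95). It implies case (iii), so Theorem 2 covers every stated step-size to which the original argument applies.

**Remark 2.** For GT-SRVRI, the integral evaluates to the constant $C(n,q,\alpha)$ of [1]. Our factor $240K^2$ replaces $\frac{12}\lambda(1+\frac1\kappa)+4+144K^2$, which exceeds $300K^2$. Theorem 4 of [1] displays the terminal potential in place of $J^*$, and the last line of its proof replaces that potential by $J^*$. We prove this last form, which is the one that gives the complexity bounds.

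**Corollary 3.** *Fix step-sizes as in Theorem 2. For the two stochastic algorithms, let $q=\lceil\sqrt n\rceil$ and $\sqrt n\epsilon^2\le1$. The left side of (6) is at most $\epsilon^2$ after:*

- *$\mathcal O(\epsilon^{-2})$ rounds and $\mathcal O(mn\epsilon^{-2})$ gradient evaluations for GT-GDA;*
- *$\mathcal O(\epsilon^{-2})$ rounds and $\mathcal O(m\sqrt n\epsilon^{-2})$ gradient evaluations for GT-SRVR;*
- *$1+\log n$ times the GT-SRVR bounds for GT-SRVRI, if $\alpha\ge1$ and $c_\epsilon\ge480K^2\sigma^2/\min\{1,L^2\}$.*

## 4 An example of divergence without the stability condition

Gradient tracking is known to be sensitive to eigenvalues near $-1$. The characteristic polynomial below appears in [8], and the matrix belongs to a family used in [10]. We check that the printed step-sizes of [1] reach the unstable range.

Take two agents, scalar variables, $\omega^0=0$, and

$$M=\begin{pmatrix}0.005&0.995\\0.995&0.005\end{pmatrix},\qquad f_{1j}=-\frac{\omega^2}{40}+\omega,\qquad f_{2j}=-\frac{\omega^2}{40}-\omega .$$

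Then $L=\mu=1/20$, $\delta=\nu=0.01$, $J\equiv0$ and $\omega^*\equiv0$. All assumptions of [1] hold, and the three algorithms coincide.

Let $\eta=0.0011$ and $\kappa=1/13$. Then $C_0=1418.5$ and

$$k_2=k_5>0.00129,\qquad k_3\ge k_6>0.00176,\qquad k_4\ge k_7>0.00113,\qquad k_1=k_8=0.715 .$$

So the printed step-size conditions hold. By (1), the half-difference $x_t=(\omega_{1,t}-\omega_{2,t})/2$ satisfies $x_0=0$, $x_1=\eta$ and

$$x_{t+1}+2\lambda x_t+\lambda^2x_{t-1}=-\eta L(x_t-x_{t-1}).$$

The characteristic polynomial $\chi(\zeta)=(\zeta+\lambda)^2+\eta L(\zeta-1)$ has $\chi(-1)=\delta^2-2\eta L=-10^{-5}$ and $\chi(1)>0$. Its roots therefore satisfy $\zeta_1<-1<\zeta_2<1$. Since $x_t=\eta(\zeta_1^t-\zeta_2^t)/(\zeta_1-\zeta_2)$, the metric $\mathfrak M_t\ge x_t^2$ grows exponentially.

## 5 Conclusion

The $\mathcal O(1/T)$ bounds for GT-GDA, GT-SRVR and GT-SRVRI follow from one estimate on the sequence of steps and one descent inequality. The printed bounds need a stability condition only when the mixing matrix has an eigenvalue near $-1$. We have not tried to optimize the dependence on $K$ or $m$. It would be interesting to obtain the linear speed-up of [3] by an equally short argument with single-round mixing.

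# Supplementary Material

## A Proof of Theorem 1

Fix $T$. For a random sequence $x=(x_0,\dots,x_T)$, with the convention $x_{-1}=0$, define:

- the norm $\|x\|=\big(\sum_{t=0}^T\mathbb E|x_t|^2\big)^{1/2}$;
- the difference $(\Delta x)_t=x_t-x_{t-1}$;
- the filter $\Phi$, where $x=\Phi w$ means $x_t=Mx_{t-1}+w_t$ for $0\le t\le T$.

All norms below are finite because there are finitely many sampling outcomes. Delaying a sequence by one step does not increase its norm. The maps $\Delta$, $\Phi$, $D$ and $x\mapsto\tilde x$ commute, and $|Dx|\le\eta|x|$ since $\gamma\le\eta$.

We begin with two facts about recursions.

**Lemma 1** (Two Gain Bounds).

*(a) If $0<\rho\le1$ and $|x_t|\le(1-\rho)|x_{t-1}|+|w_t|$ for $1\le t\le T$, then*

$$\|x\|^2\le\frac{\mathbb E|x_0|^2}{\rho}+\frac1{\rho^2}\sum_{t=1}^T\mathbb E|w_t|^2 .$$

*(b) For every $w$, $\|\Delta\Phi w\|\le\frac2\nu\|w\|$.*

*Proof.* (a) Convexity of the square gives $|x_t|^2\le(1-\rho)|x_{t-1}|^2+|w_t|^2/\rho$. Take expectations, sum over $t$ and rearrange.

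(b) For $x=\Phi w$ we have

$$2w_t=(I+M)(x_t-x_{t-1})+(I-M)(x_t+x_{t-1}).$$

Take the inner product with $x_t-x_{t-1}$ and sum over $t$. The last term telescopes to $\langle x_T,(I-M)x_T\rangle\ge0$. Since $I+M\succeq\nu I$, taking expectations and applying Cauchy–Schwarz gives $\nu\|\Delta x\|^2\le2\|w\|\,\|\Delta x\|$. $\square$

Next we bound the sampling errors by the movement of the iterates. Let $\xi_t=z_t-z_{t-1}$ for $t\ge1$, and $\xi_0=0$. Put $h=g-\beta$. Then $h_t=G_t$ at refresh times, and $h$ obeys (2) at all other times.

**Lemma 2** (Estimator Bounds). *We have $\|h-G\|\le L\|\xi\|$ and $\sum_{t=1}^T\mathbb E|h_t-h_{t-1}|^2\le2L^2\|\xi\|^2$.*

*Proof.* The error $e=h-G$ vanishes at refresh times. At any other time, $h_{i,t}-h_{i,t-1}$ is the mean of $q$ sampled vectors, each of norm at most $L|\xi_{i,t}|$. Given the past, it has expectation $G_{i,t}-G_{i,t-1}$ and variance at most $L^2|\xi_{i,t}|^2/q$. Thus $e$ is a martingale within each epoch, and

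$$\mathbb E|e_t|^2\le\frac{L^2}q\sum_{k=\tau(t)+1}^t\mathbb E|\xi_k|^2.\tag{7}$$

On summing over $t$, each $k$ occurs at most $q$ times. This proves the first bound.

At a non-refresh time, $|h_t-h_{t-1}|^2\le L^2|\xi_t|^2$. At a refresh time $t\ge1$,

$$|h_t-h_{t-1}|^2=|G_t-G_{t-1}-e_{t-1}|^2\le2L^2|\xi_t|^2+2|e_{t-1}|^2 .$$

Sum these bounds and use (7). The coefficient of $\mathbb E|\xi_k|^2$ is $2L^2$ if $k$ is a refresh time. Otherwise $q\ge2$, and the coefficient is at most $(1+2/q)L^2\le2L^2$. $\square$

Averaging (1) over the agents gives $\bar y_t=\bar g_t$ and $\bar z_{t+1}=\bar z_t-D\bar y_t$. So the average iterate performs descent ascent on $F$ with gradient error $r_t=\bar y_t-\nabla F(\bar z_t)$. The next lemma bounds this error.

**Lemma 3** (Network Error). *Let $U=0.18\|\bar y\|+0.25\sqrt{H/\gamma}+4.1KN$. Then*

$$K\|r\|+\tfrac1{13}\|\bar y\|\le U\qquad\text{and}\qquad L\|\tilde z\|\le U .$$

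*Proof.* Let $s=Dy$ be the sequence of steps, and put $X=L\|s\|/\delta$. Since $Mz_0=z_0$, the first update in (1) gives

$$z_t-z_0=M(z_{t-1}-z_0)-s_{t-1},\qquad |\tilde z_t|\le(1-\delta)|\tilde z_{t-1}|+|s_{t-1}| .$$

Lemma 1(b), applied to the first relation, gives $\|\xi\|\le2\|s\|/\nu$, and hence $L\|\xi\|\le2X$. Lemma 1(a), applied to the second with $\tilde z_0=0$, gives $L\|\tilde z\|\le X$. By smoothness, $|\bar G_t-\nabla F(\bar z_t)|\le L|\tilde z_t|$. Together with Lemma 2, this yields

$$\|r\|\le\|h-G\|+\|\beta\|+L\|\tilde z\|\le3X+N .$$

Both claims will therefore follow from $K(3X+N)+\frac1{13}\|\bar y\|\le U$.

The second update in (1) says that $y=\Phi\Delta g$. Since $g=h+\beta$,

$$\tilde s=\Phi\Delta(D\tilde h)+\Delta\Phi(D\tilde\beta).$$

The second summand has norm at most $2\eta N/\nu$ by Lemma 1(b). Call the first summand $x$. It has zero average over the agents, so

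$$|x_t|\le(1-\delta)|x_{t-1}|+\eta|h_t-h_{t-1}|\qquad(t\ge1).$$

Moreover $h_0=\mathbb Ey_0$, so $|x_0|^2\le\mathbb E|D\tilde y_0|^2\le\eta H$. Lemmas 1(a) and 2 give $\|x\|\le\sqrt{\eta H/\delta}+\sqrt2\,\eta L\|\xi\|/\delta$. Using $\|\xi\|\le2\|s\|/\nu$ and $\|s\|\le\eta\|\bar y\|+\|\tilde s\|$, we obtain

$$\|s\|\le\frac{2\sqrt2\,\eta L}{\delta\nu}\,\|s\|+\eta\|\bar y\|+\sqrt{\frac{\eta H}\delta}+\frac{2\eta N}\nu.\tag{8}$$

By (4), the coefficient of $\|s\|$ on the right is at most $1/\sqrt3<3/5$. Absorb that term, multiply by $KL/\delta$, and apply (3) and (4):

$$\frac25KX\le\frac{K\eta L}\delta\|\bar y\|+\sqrt{\kappa K^2\cdot\frac{\eta^2L^2}{\delta^3}\cdot\frac H\gamma}+\frac{2\eta L}{\delta\nu}KN\le\frac{\|\bar y\|}{78}+\frac{\sqrt{H/\gamma}}{36}+0.41KN .$$

Hence $K(3X+N)+\frac1{13}\|\bar y\|\le\frac9{52}\|\bar y\|+\frac5{24}\sqrt{H/\gamma}+4.075KN\le U$. $\square$

We now finish the proof of Theorem 1, using the standard facts proved in Lemma 4 (Section C).

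*Dual error.* An exact ascent step from $\bar\omega_{t-1}$ shrinks the distance to $\omega^*(\bar\theta_{t-1})$ by the factor $1-\eta\mu$. The maximizer then moves by at most $K|\bar\theta_t-\bar\theta_{t-1}|$. Thus

$$|b_t|\le(1-\eta\mu)|b_{t-1}|+\eta|r_{t-1}|+K\gamma|\bar y_{t-1}| .$$

Lemma 1(a), Lemma 3 and $\kappa K^2\le1/13$ give

$$L^2\|b\|^2\le B+\big(K\|r\|+\kappa K^2\|\bar y\|\big)^2\le B+U^2.\tag{9}$$

*Descent.* Let $a_t=\nabla F(\bar\theta_t,\omega^*(\bar\theta_t))=(\nabla J(\bar\theta_t),0)$. By smoothness, $|\bar y_t-a_t|\le|r_t|+L|b_t|$. By (3), $2LK^2\gamma\le2\eta L/13<0.01$. Lemma 4(b) therefore gives

$$\frac2\gamma\big(J(\bar\theta_{t+1})-J(\bar\theta_t)\big)\le-2\langle a_t,\bar y_t\rangle+0.01|\bar y_t|^2=|\bar y_t-a_t|^2-|a_t|^2-0.99|\bar y_t|^2 .$$

Summing and taking expectations,

$$\|a\|^2+0.99\|\bar y\|^2\le\frac2\gamma\big(J(\theta^0)-J^*\big)+2\|r\|^2+2L^2\|b\|^2 .$$

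Add $2L^2\|b\|^2+L^2\|\tilde z\|^2$ to both sides. On the right, use (9), $\|r\|\le U$ and $L\|\tilde z\|\le U$:

$$\|a\|^2+2L^2\|b\|^2+L^2\|\tilde z\|^2+0.99\|\bar y\|^2\le\frac2\gamma\big(J(\theta^0)-J^*\big)+4B+7U^2 .$$

Finally, the inequality $(u+v+w)^2\le4u^2+4v^2+2w^2$ shows that

$$7U^2\le0.91\|\bar y\|^2+2H/\gamma+240K^2N^2 .$$

The left side absorbs the term in $\|\bar y\|^2$, and (5) follows. $\square$

## B Proofs of Theorem 2 and Corollary 3

*Step-sizes.* Since $C_0\ge(1+1/\kappa)/\delta$, we have $k_6\le k_3$ and $k_7\le k_4$. So either hypothesis gives $\eta\le\min\{k_2,k_3,k_4\}$. Using $1/\kappa\ge13K^2$, these three bounds imply, respectively,

$$\eta\le13K^2\delta^2,\qquad \eta L\le\frac\delta{78K},\qquad \eta L^2\le\frac{\delta^2}{24}.\tag{10}$$

Multiplying the first and third and taking the square root gives $\eta L\le\frac34K\delta^2$. Multiplying this by the second gives $\eta^2L^2\le\delta^3/104$. Thus (3) holds.

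In case (i), $\nu\ge1/15>\sqrt{24}/78$, so the second bound in (10) implies (4). In cases (ii) and (iii), the third bound gives $\eta L\le\delta^2/\sqrt{24}$, which implies (4) because $\delta\le\nu$.

*The bounds.* The left side of (5) is at least $\min\{1,L^2\}\sum_t\mathbb E[\mathfrak M_t]$. Its right side is at most $2(P_0-J^*)/\gamma+240K^2N^2$. This proves (6) when $N=0$.

For GT-SRVRI, a refresh has mean-square error at most $\sigma^2$ divided by its batch size, and no error if the batch is full. So throughout the $k$-th epoch,

$$\mathbb E|\beta_t|^2\le\frac{\sigma^2\epsilon^2}{c_\epsilon}+\frac{\sigma^2}{k^\alpha q}\,\mathbf 1\{k^\alpha q<n\}.$$

Each epoch has $q$ steps. Comparing the sum over $k$ with an integral gives $N^2\le(T+1)\sigma^2\epsilon^2/c_\epsilon+\sigma^2C(n,q,\alpha)$. This proves Theorem 2.

*Complexities.* By (6), $T=\mathcal O(\epsilon^{-2})$ suffices for GT-GDA and GT-SRVR. For GT-SRVRI, the term containing $c_\epsilon$ is at most $\epsilon^2/2$, and $C(n,q,\alpha)\le1+\log n$ when $\alpha\ge1$. So $T=\mathcal O((1+\log n)\epsilon^{-2})$ suffices. Each iteration uses a constant number of communication rounds, and each agent evaluates at most $n+(n/q+2q)T$ component gradients. Corollary 3 follows. $\square$

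## C Supporting lemma

These facts are standard; compare [11, Lemma 4.3] for (a) and (b).

**Lemma 4.** *Under Assumption 1:*

*(a) $\omega^*$ is $K$-Lipschitz.*

*(b) $J$ is differentiable, $\nabla F(\theta,\omega^*(\theta))=(\nabla J(\theta),0)$, and*

$$J(\theta')\le J(\theta)+\langle\nabla J(\theta),\theta'-\theta\rangle+LK^2|\theta'-\theta|^2 .$$

*(c) If $\eta L<1$, the map $\omega\mapsto\omega+\eta\nabla_\omega F(\theta,\omega)$ fixes $\omega^*(\theta)$ and is $(1-\eta\mu)$-Lipschitz.*

*Proof.* (a) The dual gradient vanishes at each maximizer. Strong concavity and smoothness therefore give

$$\mu|\omega^*(\theta')-\omega^*(\theta)|\le|\nabla_\omega F(\theta,\omega^*(\theta'))|\le L|\theta'-\theta| .$$

(b) Expand $F$ at $(\theta,\omega^*(\theta))$ and evaluate at $(\theta',\omega^*(\theta'))$. By smoothness and (a),

$$\big|J(\theta')-J(\theta)-\langle\nabla_\theta F(\theta,\omega^*(\theta)),\theta'-\theta\rangle\big|\le\frac L2(1+K^2)|\theta'-\theta|^2\le LK^2|\theta'-\theta|^2 .$$

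This gives all three claims.

(c) The map fixes $\omega^*(\theta)$ because the dual gradient vanishes there. It is the gradient of $\psi(\omega)=\frac12|\omega|^2+\eta F(\theta,\omega)$. With $c=1-\eta\mu$, smoothness and strong concavity give

$$0\le\psi(\omega')-\psi(\omega)-\langle\nabla\psi(\omega),\omega'-\omega\rangle\le\frac c2|\omega'-\omega|^2\qquad\text{for all }\omega,\omega'.$$

A differentiable function satisfying these two inequalities has a $c$-Lipschitz gradient [14, Theorem 2.1.5]. $\square$
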